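# A Short Proof of the $O(n\log K)$ Bound for $L_1$-Isotonic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Boyarshinov and Magdon-Ismail proved that the $L_1$-isotonic regression of $n$ points with $K$ possible levels can be computed in $O(n\log K)$ time. We derive their theorem from one inequality about a known priority queue algorithm. The inequality holds term by term, and it gives both optimality and uniqueness. As a by-product, the proof combines with a recent theorem on heaps to give an $O(n)$ algorithm for arbitrary unweighted data.

## 1 Introduction

Let $\mathbf x=[x_1,\dots,x_n]$ be a sequence of reals. A sequence $\mathbf v$ is *isotonic* if $v_1\le\dots\le v_n$, and *unimodal* if $v_1\le\dots\le v_c\ge\dots\ge v_n$ for some $c$. Its errors in the $L_1$ and $L_\infty$ norms are

$$\mathcal E_1(\mathbf v)=\frac1n\sum_{i=1}^n|x_i-v_i|,\qquad \mathcal E_\infty(\mathbf v)=\max_i|x_i-v_i|.$$

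Several isotonic sequences may minimize $\mathcal E_1$. As in [3], *the $L_1$-isotonic regression* is the minimizer with the smallest sum $\sum_i v_i$, and its values are its *levels*. Comparisons and arithmetic operations have unit cost, and $K\ge2$ throughout.

We prove the following results of Boyarshinov and Magdon-Ismail [3]. The first is their main theorem.

- (i) The $L_1$-isotonic regression is unique. It can be computed in $O(n\log K)$ time if the $x_i$ take at most $K$ values, or if we are given a sorted list of $K$ numbers containing all the levels ([3], Corollary 2.5 and Theorem 2.10).
- (ii) If all $x_i\in[a,b]$, an isotonic sequence with error within $\epsilon$ of optimal can be computed in $O(n\log(2+\frac{b-a}{\epsilon}))$ time ([3], Theorem 2.11).
- (iii) $L_\infty$ prefix-isotonic and unimodal regressions can be computed in linear time ([3], Sections 3 and 4).

In the first case of (i), neither $K$ nor the values need be known. In the second, the data need not belong to the list. The only outside tool in the proofs of (i)–(iii) is a balanced search tree.

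After reviewing earlier proofs, we prove (i) and (ii) in Sections 2 and 2.1. Section 2.2 is a separate application, which answers the question in [3] of whether linear time is possible for every $K$. Section 3 recalls a classical argument for (iii).

### 1.1 Previous Work

The proof in [3] studies the medians of level sets, shows that the regression splits at a pivot, characterizes the pivot, locates it with two pointers, and recurses. Related arguments appear in [1, 5, 8]. They solve a two-valued problem at each threshold and then show that the solutions at different thresholds fit together.

The closest work, and the simplest treatment we know, is Rote's dynamic program [7], known in programming contests as the "slope trick". **Our algorithm is his**, up to a reflection and the choice of which queue entry to record. Its $O(n\log n)$ time becomes $O(n\log K)$ once equal keys are stored together. Rote's proof regards the optimal cost of each prefix as a function of its last value. It shows inductively that these functions are convex and piecewise linear, represents their breakpoints and slope changes by the queue, and recovers a solution by backtracking.

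Our contribution is the correctness proof. It compares the output directly with an arbitrary competitor, so it needs no cost functions, queue invariant, medians or thresholds. It also identifies the output as the minimum-sum solution, which (i) requires.

In spirit, the argument is linear programming duality, which Chakravarti [4] used to analyse the pooling of adjacent violators. The loop "insert twice, delete the minimum" is also the folklore solution to Codeforces problem 865D, *Buy Low Sell High*, which is essentially the dual problem. We do not claim that connection as new. Lemma 2.3 is the observation behind the zero-one principle for sorting networks [6]. The $L_\infty$ argument goes back to Ubhaya [9, 10].

## 2 $L_1$-Isotonic Regression

Start with an empty multiset $Q$, and perform steps $i=n,n-1,\dots,1$ in that order.

> **Step $i$.** Insert two copies of $x_i$ into $Q$. Then delete one smallest element of $Q$, and call its value $p_i$.

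Finally, set $w_i=\max(p_1,\dots,p_i)$. The sequence $\mathbf w$ is isotonic, and we will show that it is the regression. For example,

$$\mathbf x=[1,4,3,2,5],\qquad \mathbf p=[1,3,2,2,5],\qquad \mathbf w=[1,3,3,3,5].$$

We write $t^+=\max(t,0)$.

**Lemma 2.1** *For every isotonic $\mathbf v$,*

$$\sum_i|x_i-v_i|\ \ge\ \sum_i\bigl(x_i-\min(v_i,p_i)\bigr),$$

*with equality when $\mathbf v=\mathbf w$.*

**Proof:** Subtracting $\sum_i(x_i-v_i)$ from both sides turns the inequality into

$$\sum_j 2(v_j-x_j)^+\ \ge\ \sum_i(v_i-p_i)^+.$$

The left side has one term $(v_j-x_j)^+$ for each inserted copy, and the right side has one term for each deleted copy. Consider a copy of $x_j$.

(a) *It is deleted at step $i$.* Then $i\le j$ and $p_i=x_j$. Since $v_j\ge v_i$, its term on the left is at least its term on the right. The copy was available for deletion at steps $j,\dots,i$, so $p_i,\dots,p_j$ are all at most $x_j=p_i$. Hence $w_j=w_i$, and the two terms are equal when $\mathbf v=\mathbf w$.

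(b) *It is never deleted.* Then it has only its term on the left, which is nonnegative. The copy was available at steps $j,\dots,1$, so $p_1,\dots,p_j$ are all at most $x_j$. Hence $w_j\le x_j$, and the term is zero when $\mathbf v=\mathbf w$. ■

**Proposition 2.2** *The sequence $\mathbf w$ minimizes $\mathcal E_1$ among isotonic sequences, and every minimizer $\mathbf v$ has $v_i\ge w_i$ for all $i$. Thus the isotonic regression is unique and equals $\mathbf w$.*

**Proof:** Apply Lemma 2.1 to an isotonic $\mathbf v$ and to $\mathbf w$. Since $\min(w_i,p_i)=p_i$,

$$n\mathcal E_1(\mathbf v)\ \ge\ \sum_i\bigl(x_i-\min(v_i,p_i)\bigr)\ \ge\ \sum_i(x_i-p_i)\ =\ n\mathcal E_1(\mathbf w).$$

If $\mathbf v$ is also a minimizer, the second inequality is tight, so $v_k\ge p_k$ for all $k$. Then $v_i=\max_{k\le i}v_k\ge\max_{k\le i}p_k=w_i$. ■

### 2.1 $L_1$-Isotonic Regression: Algorithms

Algorithm 1 restates the construction. Proposition 2.2 is its proof of correctness.

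---

**Algorithm 1** $L_1$-isotonic regression (after Rote [7]).

```
1: Q ← empty multiset
2: for i = n down to 1 do
3:    insert x[i] into Q twice
4:    p[i] ← delete-min(Q)
5: end for
6: return the running maxima of p[1], ..., p[n]
```

---

When the levels are restricted but the data are not, we will round the data first.

**Lemma 2.3** *Let $\phi$ be nondecreasing. On input $[\phi(x_1),\dots,\phi(x_n)]$, Algorithm 1 returns $[\phi(w_1),\dots,\phi(w_n)]$.*

**Proof:** The algorithm only copies values and selects minima and maxima. Each of these operations commutes with $\phi$. ■

For the running time, store $Q$ in a balanced search tree with one node, and a counter, for each distinct value present. If the data take at most $K$ values, each of the $3n$ operations costs $O(\log K)$.

Suppose instead that we are given $m_1<\dots<m_K$ containing all the levels. Let $\phi(t)$ be the largest $m_k\le t$, or $m_1$ if there is none. Compute each $\phi(x_i)$ by binary search, and run the algorithm on these data, which take at most $K$ values. By Lemma 2.3, its outputs are $\phi(w_i)=w_i$. This completes the proof of the main theorem.

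**Theorem 2.4** *Suppose that the $x_i$ take at most $K$ values, or that a sorted list of $K$ numbers containing all the levels is given. Then the $L_1$-isotonic regression can be computed in $O(n\log K)$ time.*

**Approximate isotonic regression.** Let all $x_i\in[a,b]$, and let $\phi$ round down to the grid $a,a+\epsilon,a+2\epsilon,\dots$. At most $1+(b-a)/\epsilon$ grid points lie in $[a,b]$, and binary search does not require storing them. Every $w_i$ is a data value, so it lies in $[a,b]$ and $|w_i-\phi(w_i)|<\epsilon$. Lemma 2.3 therefore gives the following.

**Theorem 2.5** *If all $x_i\in[a,b]$ and $\epsilon>0$, then in $O(n\log(2+\frac{b-a}\epsilon))$ time one can compute an isotonic $\mathbf w'$ with $|w_i'-w_i|<\epsilon$ for all $i$. In particular, $\mathcal E_1(\mathbf w')\le\mathcal E_1(\mathbf w)+\epsilon$.*

**Weighted data.** The conclusion of [3] mentions an extension to weights $c_i>0$, and the same proof covers it. Step $i$ now inserts mass $2c_i$ at $x_i$ and deletes the lowest $c_i$ units of mass. Let $p_i$ be the largest value from which it takes positive mass. Let $f_{ij}$ be the mass inserted at step $j$ and deleted at step $i$, so that $\sum_jf_{ij}=c_i$. The comparison in Lemma 2.1, with pieces of mass in place of copies, gives

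$$\sum_i c_i|x_i-v_i|\ \ge\ \sum_ic_ix_i-\sum_{i,j}f_{ij}\min(v_i,x_j).$$

If $f_{ij}>0$, then $p_k\le x_j\le p_i$ for $i<k\le j$, and so $w_j=w_i\ge x_j$. If some mass from step $j$ is never deleted, then $w_j\le x_j$. Thus $\mathbf w$ attains equality and also minimizes the right side, so it is optimal. Any other optimal $\mathbf v$ must have $v_i\ge x_j$ whenever $f_{ij}>0$. This gives $v_i\ge p_i$ for all $i$, and hence $v_i\ge w_i$.

Each step creates at most one tree node, and empties every node it takes mass from except possibly the last. So there are still $O(n)$ tree operations.

### 2.2 $L_1$-Isotonic Regression in Linear Time

We return to unweighted data. Case (a) of Lemma 2.1 lets us recover $\mathbf w$ from *which* copies are deleted, without knowing *when*. Let $d_j\in\{0,1,2\}$ count the copies inserted at step $j$ that are eventually deleted.

**Proposition 2.6** *If $d_1+\dots+d_k=k$, as is the case for $k=n$, then $w_k=\max\{x_j: j\le k,\ d_j>0\}$. Otherwise $w_k=w_{k+1}$.*

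**Proof:** Copies inserted in the last $k$ steps, namely $k,\dots,1$, can be deleted only in those steps. If $d_1+\dots+d_k=k$, these copies account for all of $p_1,\dots,p_k$, which gives the formula. Otherwise some step $i\le k$ deletes a copy inserted at a step $j>k$. By case (a), $w_i=w_j$. Since $\mathbf w$ is isotonic, $w_k=w_{k+1}$. ■

We now use a theorem of Berendsohn, Gorbachev and Kozma [2], which is based on soft heaps and is needed nowhere else in this paper:

> Given a sequence of $N$ insert and delete-min operations on an initially empty heap, the unordered set of elements left at the end can be found in $O(N)$ time by a deterministic comparison-based algorithm.

The $3n$ operations of Algorithm 1 are known in advance. Give the two copies of $x_j$ the lexicographically ordered keys $(x_j,j,1)$ and $(x_j,j,2)$. This is allowed because Section 2 permits any tie-breaking. The theorem of [2] then yields all the $d_j$ in $O(n)$ time. A forward scan computes the sums and maxima in Proposition 2.6, and a backward scan fills in $\mathbf w$. We obtain the following.

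**Theorem 2.7** *The unweighted $L_1$-isotonic regression of any $n$ reals can be computed deterministically in $O(n)$ time.*

This is consistent with the sorting lower bound quoted in [3], which concerns solving the problem for all prefixes.

## 3 $L_\infty$ Prefix-Isotonic and Unimodal Regression

We include the classical argument [9, 10] for completeness. Let $\mathcal S$ be the class of isotonic sequences or the class of unimodal sequences. Both are closed under adding a constant. Inequalities between sequences are coordinatewise.

**Proposition 3.1** *Suppose $\mathbf u$ is the least member of $\mathcal S$ with $\mathbf u\ge\mathbf x$, and let $D=\max_i(u_i-x_i)$. Then $\mathbf u-D/2$ minimizes $\mathcal E_\infty$ over $\mathcal S$.*

**Proof:** Since $0\le u_i-x_i\le D$, its error is at most $D/2$. If $\mathbf v\in\mathcal S$ has error $e$, then $\mathbf v+e\ge\mathbf x$. Hence $\mathbf u\le\mathbf v+e\le\mathbf x+2e$, and so $e\ge D/2$. ■

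Let $L_i=\max_{j\le i}x_j$ and $R_i=\max_{j\ge i}x_j$. In the isotonic case $u_i=L_i$, which does not depend on later data. One scan computes all the $L_i$ and all $D_m=\max_{i\le m}(L_i-x_i)$. These arrays encode an optimal regression for every prefix $[x_1,\dots,x_m]$, namely $[L_i-D_m/2]_{i\le m}$.

In the unimodal case $u_i=\min(L_i,R_i)$. Indeed, this sequence is at least $\mathbf x$. It follows $L$ up to any maximum of $\mathbf x$ and $R$ afterwards, so it is unimodal. It is the least such sequence because every unimodal $\mathbf v\ge\mathbf x$ satisfies $v_i\ge\min(v_j,v_k)\ge\min(x_j,x_k)$ for all $j\le i\le k$. This proves (iii).

**Theorem 3.2** *After $O(n)$ preprocessing, an $L_\infty$-optimal isotonic regression of any prefix of length $m$ can be written out in $O(m)$ time. An $L_\infty$-optimal unimodal regression can be computed in $O(n)$ time.*

## 4 Conclusion

The main theorem of [3] follows from pairing each deletion from a priority queue with the insertion that supplied it. The pairing bounds the error of every isotonic sequence from below, and the running maxima of the deleted values form the least sequence attaining the bound. The same pairing, together with [2], gives linear time for unweighted data. That last reduction uses unit weights, and we do not settle whether weighted $L_1$-isotonic regression can be computed in linear time.
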